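# Symmetric Functions Simulate Linear Separators over Independent Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric function combines weak hypotheses by counting their votes and looking the count up in a table. We determine how many votes it needs to reproduce, up to error $\epsilon$, an arbitrary real-weighted vote of decision stumps over independent attributes. For $n$ uniform bits, $n\cdot\mathrm{poly}(1/\epsilon)$ votes suffice, which is known to be impossible for majority votes. If every attribute value has probability at least $p$, the dependence on $\epsilon$ is $(1/\epsilon)^{\Theta(\log(1/\max\{p,\epsilon\}))}$. It is thus quasi-polynomial under every product distribution, whereas majority votes can require exponential size. The main tool is a dimension-free inequality: the Shannon entropy of a sum of independent variables is at most $O(\log(1/p))$ times its min-entropy.

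## 1 Introduction and Motivations

An ensemble method has to choose its weak hypotheses, and it has to choose a rule to combine them. The rule is nearly always a vote. It is unweighted in Bagging [Bre96] and in boosting by majority [Fre95], and it carries real weights in AdaBoost [FS97]. In either case the classifier is a linear separator over the weak hypotheses, and finding the best linear separator on noisy data is intractable [HS92].

Nock and Lefaucheur [NL02] proposed another rule. Their algorithm, SFboost, counts the hypotheses that output 1 and labels each possible count separately. The result is a *symmetric function* of the hypotheses. The best such function is easy to find on any data, by taking the most frequent class for each count [Bou92, KL88]. To argue that no discriminative power is lost, they observe that the two families have the same VC dimension. That comparison leaves a basic question open. If a linear separator is accurate, is some small symmetric function of the same hypotheses accurate too?

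Repeating a hypothesis gives it an integer weight, so the literature on integer weights gives a first answer. Consider $n$ uniform bits. Improving on [Ser07, DS13], De, Diakonikolas, Feldman and Servedio [DDFS14] showed that any linear separator is $\epsilon$-close to an unweighted vote of size $n(1/\epsilon)^{O(\log^2(1/\epsilon))}$. This route cannot reach polynomial size: Håstad's function [Hås94] forces $(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}$ votes [Gol06, Ser07]. The polynomial simulations that we know use richer combiners, namely two layers of votes [GHR92] or a branching program [MZ13].

We show that one count suffices once its table is allowed to be non-monotone. We also find the right exponent, up to a constant factor, for every level of bias. The table below gives worst-case sizes, leaving out factors polynomial in the number of stumps. All entries except the cited one are proved here.

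| Independent attributes | Unweighted votes | Symmetric functions |
|---|---|---|
| uniform bits | $(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}$ [Hås94] | $(1/\epsilon)^{\Theta(1)}$ |
| values of probability $\ge p\ge\epsilon^{1/5}$ | $(1/\epsilon)^{\Omega(1/p)}$ | $(1/\epsilon)^{\Theta(\log(1/p))}$ |
| arbitrary marginals | $\exp(\Omega(\epsilon^{-1/5}))$ | $(1/\epsilon)^{\Theta(\log(1/\epsilon))}$ |

Without independence, symmetric functions also need exponential size.

The upper bound rests on a fact about sums: if a sum of independent variables has one likely value, then a short list of values carries almost all its mass. The closest earlier results concern subset sums of $n$ numbers under uniform bits [NPSW21, JSS21]. If some sum has probability $\rho$, Jain, Sah and Sawhney bound the logarithm of the number of sums by $O(\sqrt{n\log(1/\rho)})$, and they conjecture $2\log(1/\rho)$. Inverse Littlewood–Offord theorems [TV09] give more structure, but leave out a set of exceptional weights. Theorem 1 bounds the entropy of the sum rather than its whole range, so it does not settle that conjecture. It has no dependence on $n$, holds for all finite alphabets, and is sharp in $p$.

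Our results concern what symmetric functions can represent and how their tables can be fitted. We do not claim that the greedy search of SFboost finds these representations, and our constants are far from practical. Section 2 describes the construction, Section 3 analyzes it, and Section 4 proves the lower bounds.

## 2 From Linear Separators to SFtally

An observation is $x=(x_1,\dots,x_n)$, where $x_i$ lies in a finite ordered set $\mathcal X_i$ with at least two elements. Unless stated otherwise, $x$ is drawn from $\mu=\mu_1\otimes\dots\otimes\mu_n$, and
$$p=\min_{i,\ e\in\mathcal X_i}\mu_i(e)\in(0,1/2].$$
The weak hypotheses are the $N=\sum_i(|\mathcal X_i|-1)$ non-constant stumps $\mathbf 1[x_i>e]$ and their complements. This covers real attributes, which finitely many stumps cut into finitely many cells. Independent binary hypotheses of any origin are the case $\mathcal X_i=\{0,1\}$, $N=n$.

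A function $S(x)=\sum_i w_i(x_i)$ is called *additive*. A linear separator over the stumps is a classifier $f_\theta$ that equals $+1$ if $S(x)\ge\theta$ and $-1$ otherwise, for some additive $S$.

A *tally* of size $T$ is a sum $F=h_1+\dots+h_T$ of weak hypotheses, with repetitions allowed. As in [NL02], a symmetric function is a classifier $\boldsymbol v[F(x)]$, where $\boldsymbol v\in\{-1,+1\}^{T+1}$ is its *bucket vector*. It is an *unweighted vote* if $\boldsymbol v$ is non-decreasing.

Any additive $G=\sum_iG_i$ with integer-valued terms is a tally up to an additive constant. Indeed, each jump of $G_i$ between consecutive values is obtained by repeating one stump or its complement. The size is
$$T\le 2\sum_{i,e}|G_i(e)|. \tag{1}$$

Fix $\eta\in(0,1/10]$. A scale $r>0$ is *admissible* for $S$ if the following two conditions hold.

- **(A1)** Some closed interval of length $r$ contains $S$ with probability at least $\eta$.
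- **(A2)** Either every open interval of length $r$ contains $S$ with probability at most $3\eta$, or distinct values of $S$ are at least $r$ apart.

Such a scale exists. Let $r_0$ be the least length of a closed interval of probability at least $2\eta$, let $\Delta>0$ be a lower bound on the gaps between values of $S$, and take $r=\max\{r_0,\Delta\}$. The same choice works with an empirical distribution that is accurate to within $\eta$ on all intervals.

We use Esseen's form of the Kolmogorov–Rogozin inequality [Ess68]. There is an absolute constant $C_0\ge1$ such that, for independent real variables $W_i$ with independent copies $W_i'$, and any closed interval $I$ of length 1,
$$\Pr\Big[\sum_iW_i\in I\Big]\le C_0\Big(\sum_i\mathbf E\min\{(W_i-W_i')^2,1\}\Big)^{-1/2}. \tag{2}$$

Algorithm 1 treats small and large weights separately, as is usual since [Ser07]. The small weights are rounded. The large weights go through a standard multiplicative hash, which destroys their order and leaves the bucket vector to restore it. Below, a symbol without its index $i$ denotes the sum over $i$, and $\{\cdot\}$ in step 4 is the fractional part.

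> **Algorithm 1: SFtally**$(S,\mu,\epsilon)$
>
> Set $\eta=\epsilon/5$, $\;K=\lceil 8C_0^2/\eta^3\rceil$, $\;\lambda=\ln\min\{1/p,K^6\}$, $\;M=\lceil K^{800\lambda}\rceil$, $\;q=2KM^3$, $\;Q=\lceil16\sqrt{n/\eta}\,\rceil$.
>
> 1. Shift each $w_i$ so that $0$ is a median of $w_i(x_i)$. Rescale $S$ so that $1$ is admissible.
> 2. Write $w_i=s_i+t_i$, where $s_i=w_i\mathbf 1[|w_i|\le1]$.
> 3. Choose a smallest set $\Gamma\subset\mathbb R$ that contains $0$ and the least and greatest values of all the $t_i$, and such that $\sum_i\Pr[\gamma<t_i<\gamma']\le K^{-4}$ for consecutive $\gamma<\gamma'$ in $\Gamma$. Let $t_i^-$ be $t_i$ rounded down to $\Gamma$, and let $B_i=\lfloor8Kt_i^-\rfloor$.
> 4. Draw $\alpha$ uniformly from $[0,1)$, and let $U_i=\lfloor q\{\alpha B_i\}\rfloor$.
> 5. Independently for each $i$ and $e$, round $Qs_i(e)$ to an adjacent integer $D_i(e)$, without bias.
>
> **Output:** the tally associated with $G=\sum_i(U_i+KqD_i)$.

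## 3 Analysis of SFtally

**Concentrated Sums Have Low Entropy.** A short hash can identify $B$ only if $B$ has few typical values. The following theorem provides this. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats.

**Theorem 1.** *Let $B=\sum_iB_i(x_i)$ have integer-valued terms, and let $\rho=\max_b\mu(B=b)$. Let $\nu$ be any distribution on observations, and put $\tau=\ln(1/\rho)$ and $\kappa=\mathrm{KL}(\nu\|\mu)$. The entropy of $B$ under $\nu$ satisfies*
$$H_\nu(B)\le150\,\ln(1/p)\,(\tau+\kappa). \tag{3}$$
*If all the $B_i$ take their values in one set of size $m\ge2$, then also*
$$H_\nu(B)\le1+150\,\ln(m)\,(\tau+\kappa). \tag{4}$$

For $\nu=\mu$, inequality (3) compares Shannon entropy with min-entropy. The factor $\ln(1/p)$ is necessary. With Bernoulli$(p)$ attributes and $B=\sum_i2^ix_i$, the entropy is at least $np\ln(1/p)$, while $\tau\le2np$.

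*Proof.* Let $A=\{B=b_0\}$ have $\mu(A)=\rho$, and let $\mu_A$ be $\mu$ conditioned on $A$. Given $x\sim\nu$, we build an observation $u$ that carries little information about $x$, and deal the coordinates of $x$ and $u$ into two members of $A$. Apart from a few corrections, this forces $B(x)=2b_0-B(u)$. The coordinatewise coupling follows Marton's method [Mar96] and is related to Talagrand's control by several points [Tal95]. Combining an input with members of the most likely level set is an idea from [NPSW21, JSS21].

*Step 1: a scalar inequality.* Let $\bar y$ denote $y$ clipped to $[-1/2,1/2]$, and put
$$\phi(y)=\bar y^2+|y-\bar y|.$$
This function is even and convex, and $\phi(3y)\le9\phi(y)$. Hence
$$\phi(2y-y')\le\tfrac23\phi(3y)+\tfrac13\phi(3y')\le6\phi(y)+3\phi(y'). \tag{5}$$
For $y\ge-1$,
$$(1+y)\ln(1+y)-y\ \ge\ \frac{y^2}{2+2|y|/3}\ \ge\ \frac{\phi(y)}3 .$$
The first inequality is the usual Bernstein estimate. The second is immediate for $|y|\le1/2$. Otherwise it reads $\frac73y^2-\frac{11}6|y|+\frac12\ge0$, which holds because the discriminant is negative. So every distribution $\pi$ on $\mathcal X_i$ satisfies
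$$\mathbf E_{\mu_i}\phi(\pi/\mu_i-1)\le3\,\mathrm{KL}(\pi\|\mu_i). \tag{6}$$

*Step 2: the coupling.* Draw $x\sim\nu$ and $a,a'\sim\mu$ independently. We construct $z^1$, $z^2$, $u$ and a bit string $\sigma$ one coordinate at a time. The *past* at step $i$ consists of $x_{<i}$, $a_{<i}$, $a'_{<i}$ and all the random choices of earlier steps.

Let $\nu_i$ be the law of $x_i$ given $x_{<i}$. For $j=1,2$, let $\pi_i^j$ be the law of coordinate $i$ under $\mu_A$, given that the earlier coordinates are $z^j_{<i}$. Define on $\mathcal X_i$
$$g_i^j=2(\pi_i^j/\mu_i-1)-(\nu_i/\mu_i-1).$$
Then $\mathbf E_{\mu_i}g_i^j=0$ and
$$\pi_i^j=\tfrac12\nu_i+\tfrac12\mu_i\,(1+g_i^j). \tag{7}$$

Using fresh randomness, choose $k=k_i$ uniformly in $\{1,2\}$. Then set $\sigma_i=1$ with probability $(1+d_i)/2$, and $\sigma_i=0$ otherwise, where
$$d_i=\bar g_i^k(a_i')-\bar g_i^k(a_i)\in[-1,1].$$
Let $u_i=a_i'$ if $\sigma_i=1$, and $u_i=a_i$ otherwise. Given the past and $k$, the law of $u_i$ is $\mu_i\,(1+\bar g_i^k-\mathbf E_{\mu_i}\bar g_i^k)$.

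Propose $u_i$ as the next coordinate of $z^k$, and $x_i$ as the next coordinate of the other string. Given the past, the proposal for $z^j$ has law
$$\tfrac12\nu_i+\tfrac12\mu_i\,(1+\bar g_i^j-\mathbf E_{\mu_i}\bar g_i^j).$$
Since $|\mathbf E_{\mu_i}\bar g_i^j|\le\mathbf E_{\mu_i}|g_i^j-\bar g_i^j|$, equation (7) shows that this law is within total variation distance $\frac12\mathbf E_{\mu_i}|g_i^j-\bar g_i^j|$ of $\pi_i^j$. Use a maximal coupling to turn the proposal into a value $z_i^j$ whose law given the past is exactly $\pi_i^j$. Call it a *correction* when the value changes, and let $J$ be the total number of corrections.

By construction, each $z^j$ has law $\mu_A$. The chain rule gives
$$\sum_i\mathbf E\,\mathrm{KL}(\pi_i^j\|\mu_i)=\tau,\qquad\sum_i\mathbf E\,\mathrm{KL}(\nu_i\|\mu_i)=\kappa.$$
By (5) and (6),
$$\Phi:=\sum_{i,j}\mathbf E\big[\mathbf E_{\mu_i}\phi(g_i^j)\big]\le36(\tau+\kappa),\qquad\text{and}\qquad\mathbf EJ\le\Phi/2. \tag{8}$$

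*Step 3: the information carried by $u$.* Given all of $x,a,a'$, the past and $k_i$, the bit $\sigma_i$ has mean $(1+d_i)/2$. Its conditional entropy is therefore at least $\ln2-d_i^2$. Given only the past, the mean of $d_i^2$ is $\sum_j\mathrm{Var}_{\mu_i}(\bar g_i^j)$. Consequently
$$I(x;\sigma\mid a,a')\le n\ln2-H(\sigma\mid x,a,a')\le\sum_i\mathbf Ed_i^2\le\Phi.$$
At each coordinate the two proposals are $x_i$ and $u_i$, and both finished strings lie in $A$. Thus
$$B(x)+B(u)=2b_0+L,$$
where $L$ is a sum of $J$ differences of the form $B_i(e)-B_i(e')$. Now $x$ is independent of $(a,a')$, and $(\sigma,a,a')$ determines $u$. It follows that
$$H_\nu(B)=I(B(x);\sigma\mid a,a')+H(B(x)\mid\sigma,a,a')\le\Phi+H(L). \tag{9}$$

*Step 4: the corrections.* Suppose the $B_i$ take $m$ values in all. Comparing the law of $J$ with the weights $2^{-j-1}$ gives $H(J)\le(1+\mathbf EJ)\ln2$. Also $H(L\mid J)\le2\,\mathbf EJ\ln m$. With (8) and (9), this proves (4).

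For (3), put $\xi=p^2/8$. For each $i$ and each pair $(e,e')\in\mathcal X_i^2$, take an independent integer variable $Z_{iee'}$ with $\Pr[Z_{iee'}=\ell]$ proportional to $\xi^{|\ell|}$. Its characteristic function at $\omega$ is
$$\Big(1+\frac{2\xi(1-\cos\omega)}{(1-\xi)^2}\Big)^{-1}\ \ge\ \exp\Big(-\frac{p^2}2(1-\cos\omega)\Big).$$
Let $W=\sum Z_{iee'}\,(B_i(e)-B_i(e'))$, and let $\chi_i$ be the characteristic function of $B_i$ under $\mu_i$. We have
$$1-|\chi_i(\omega)|^2\ \ge\ p^2\sum_{e,e'}\big(1-\cos[\omega(B_i(e)-B_i(e'))]\big).$$
Hence the characteristic function of $W$ is at least $\prod_ie^{-(1-|\chi_i|^2)/2}\ge\prod_i|\chi_i|$. Fourier inversion yields
$$\Pr[W=0]\ \ge\ \frac1{2\pi}\int_{-\pi}^{\pi}\prod_i|\chi_i(\omega)|\,d\omega\ \ge\ \rho.$$

Changing one coordinate of $Z$ by 1 multiplies its probability by at least $\xi$. So if $\ell$ is a sum of $j$ differences, then $\Pr[W=\ell]\ge\xi^j\rho$. The entropy of $L$ is at most its cross-entropy against $W$, so
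$$H(L)\le\tau+\mathbf EJ\,\ln(8/p^2).$$
Together with (8), (9) and $p\le1/2$, this gives $H_\nu(B)\le\tau+4\Phi\ln(1/p)$, and (3) follows. □

The freedom to choose $\nu$ turns the entropy bound into a tail bound.

**Corollary 1.** *In the setting of Theorem 1, let $\lambda=\ln\min\{1/p,m\}$ and $0<\delta<1$. Some set of at most $M_0=e\,(\rho\delta)^{-152\lambda}$ integers contains $B$ with $\mu$-probability at least $1-\delta$.*

*Proof.* Take the values of probability at least $1/M_0$. Suppose that the other values have total mass above $\delta$, and let $\nu$ be $\mu$ conditioned on them. Then $\kappa<\ln(1/\delta)$, and every value has $\nu$-probability below $1/(M_0\delta)$. Since $2\lambda>1$,
$$H_\nu(B)>\ln(M_0\delta)\ge1+150\lambda\ln\frac1{\rho\delta}.$$
This contradicts Theorem 1. □

**SFtally Makes the Large Weights Concentrate.** We return to the notation of Algorithm 1, with thresholds shifted and rescaled along with $S$. Note that $K\ge8000$ and $K\ge1/\eta$. Put
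$$V=\sum_i\mathbf E\min\{w_i^2,1\}=\sum_i\mathbf Es_i^2+\sum_i\Pr[t_i\ne0].$$
Since $0$ is a median, an independent copy $w_i'$ satisfies $|w_i-w_i'|\ge|w_i|$ with conditional probability at least $1/2$. So (A1) and (2) give
$$V\le2C_0^2/\eta^2\le\eta K/4. \tag{10}$$
By the inequalities of Markov and Chebyshev, each of the following events fails with probability at most $\eta/4$:

- $E_1$: at most $K$ of the $t_i$ are non-zero;
- $E_2$: $|s-\mathbf Es|\le K$.

If $t_i=0$, then $t_i^-=B_i=U_i=0$. On $E_1$ we therefore have
$$|t^--B/(8K)|\le1/8. \tag{11}$$
Placing the points of $\Gamma$ greedily from left to right shows that $|\Gamma|\le VK^4+3\le K^6$.

Rounding to $\Gamma$ may move a weight very far. However, it rarely moves the sum across a given point. Let $t_i^+$ be $t_i$ rounded up to $\Gamma$.

**Lemma 1.** *For every real $z$, $\;\Pr[t^-<z\le t^+]\le(2V+2)K^{-4}$.*

*Proof.* For $\zeta\in[0,1]$, let $R$ be the sum whose $i$-th term is $t_i^+$ with probability $\zeta$ and $t_i^-$ otherwise, independently for each $i$. Let $R_i$ be $R$ without its $i$-th term. The probability to be bounded is the increase of $\Pr[R\ge z]$ from $\zeta=0$ to $\zeta=1$. Its derivative is
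$$\frac d{d\zeta}\Pr[R\ge z]=\sum_i\sum_{(\gamma,\gamma')}\Pr[\gamma<t_i<\gamma']\ \Pr[\gamma<z-R_i\le\gamma'],$$
where the inner sum runs over consecutive points of $\Gamma$.

At most $2V$ indices have $\Pr[t_i\ne0]>1/2$. Each contributes at most $K^{-4}$, because the intervals $(\gamma,\gamma']$ are disjoint.

For any other index, the $i$-th term vanishes with probability at least $1/2$, independently of $R_i$. We may thus replace $R_i$ by $R$ at the cost of a factor 2. Summing over $i$ first shows that these indices contribute at most $2K^{-4}$ in total. □

For a threshold $\theta$, consider the $16K+17$ points $\theta-\mathbf Es+j/8$ with $|j|\le8(K+1)$. Let $E_3(\theta)$ be the event that none of them lies in $(t^-,t^+]$. By Lemma 1, it fails with probability at most $40/K^2\le\eta/4$.

On $E_3(\theta)$, the sums $t$ and $t^-$ lie in the same cell of the partition cut out by these points. This cell is either bounded or one of two half-lines. So on $E_2\cap E_3(\theta)$, one of the following holds:

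- **(a)** $|t-t^-|\le1/8$;
- **(b)** $S-\theta$ and $t^-+s-\theta$ have the same sign, and both have absolute value at least 1.

**Lemma 2.** *Some set $\mathcal B$ of at most $M$ integers satisfies $\Pr[B\in\mathcal B]\ge1-\eta$.*

*Proof.* Let $\theta_0$ be the center of the interval in (A1). With probability at least $\eta/4$, we have $|S-\theta_0|\le1/2$ together with $E_1$, $E_2$ and $E_3(\theta_0)$. Case (b) is then excluded, so (a) and (11) give
$$|B/(8K)-(\theta_0-\mathbf Es)|\le K+1.$$
This leaves at most $16K(K+1)+1$ possible values for $B$. One of them has probability at least $K^{-4}$. Corollary 1, with $m=K^6$ and $\delta=\eta$, gives a set of size at most $eK^{760\lambda}\le M$. □

**SFtally Simulates Every Linear Separator.** One tally serves all the thresholds of $S$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every product distribution $\mu$, every additive $S$ and every $\epsilon\in(0,1/2]$. SFtally outputs a tally $F$ of size*
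$$T\ \le\ N\,\min\{\sqrt n,\,1/\sqrt p\}\ (1/\epsilon)^{\,C\ln(1/\max\{p,\epsilon\})}.$$
*With probability at least $1/2$ over its random choices, every threshold $\theta$ has a bucket vector $\boldsymbol v$ such that*
$$\Pr_{x\sim\mu}\big[\boldsymbol v[F(x)]\ne f_\theta(x)\big]\le\epsilon .$$

In particular, $T\le n\,\epsilon^{-O(1)}$ for uniform bits, and $T\le N^{3/2}(1/\epsilon)^{O(\log(1/\epsilon))}$ for every product distribution.

*Proof. The random choices.* Let $\|\cdot\|$ denote the distance to the nearest integer. For distinct integers $b,b'$, the probability that $\|\alpha(b-b')\|<M^{-3}$ is $2M^{-3}$. So with probability at least $1-1/M\ge3/4$,
$$\|\alpha(b-b')\|\ge M^{-3}\quad\text{for all distinct }b,b'\in\mathcal B. \tag{12}$$

For fixed $x$, the rounding error $D/Q-s$ has mean zero and variance at most $n/(4Q^2)\le\eta/1024$. It exceeds $1/8$ in absolute value with probability at most $\eta/16$. By Markov's inequality, with probability at least $3/4$ over the rounding, the event
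$$E_4:\quad|D/Q-s|\le1/8$$
has $\mu$-probability at least $1-\eta/4$. Fix choices for which both this and (12) hold.

*Decoding.* On $E_1$ we have $0\le U<Kq$. So $U$ and $D$ are the remainder and the quotient of $G$ on division by $Kq$. Also on $E_1$,
$$\|U/q-\alpha B\|<K/q=M^{-3}/2.$$
By (12), $U$ then determines $B$ whenever $B\in\mathcal B$. Hence there is a function of the tally that equals
$$\hat S=B/(8K)+D/Q$$
on $E_1\cap\{B\in\mathcal B\}$. Let $\boldsymbol v$ compare this function with $\theta$.

*Error.* We may assume that $\Pr[|S-\theta|<1/2]\le3\eta$. Under the first alternative of (A2), this is given. Under the second, move $\theta$ to distance at least $1/2$ from all values of $S$ without changing $f_\theta$.

Outside an event of probability at most $\eta+\eta+3\eta=\epsilon$, the events $E_1$, $E_2$, $E_3(\theta)$ and $E_4$ hold, $B\in\mathcal B$, and $|S-\theta|\ge1/2$. By (11) and $E_4$, we then have $|\hat S-(t^-+s)|\le1/4$. In case (a), this gives $|\hat S-S|\le3/8$, so $\hat S$ and $S$ are on the same side of $\theta$. In case (b) the same conclusion is immediate.

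*Size.* There are at most $2N$ pairs $(i,e)$, and $|s_i(e)|\le1$. Moreover, $\sum_{i,e}s_i(e)^2\le V/p\le K/p$. Hence
$$\sum_{i,e}|s_i(e)|\le\min\{2N,\sqrt{2NK/p}\}.$$
Using (1), $Q\le17\sqrt{nK}$ and $n\le N$, we obtain
$$T\le2Kq\Big(4N+Q\sum_{i,e}|s_i(e)|\Big)\le152\,K^3M^3\,N\min\{\sqrt n,1/\sqrt p\}.$$
Finally, $K=\epsilon^{-O(1)}$ and $\ln2\le\lambda=O(\ln(1/\max\{p,\epsilon\}))$. □

**The Bucket Vector Is Agnostically Learnable.** The set $\mathcal B$ never has to be computed. Let examples have marginal $\mu$ and arbitrary labels. Give each bucket its most frequent class in a sample of size $O((T+\ln(1/\delta))/\epsilon^2)$. This is the rule used in [NL02], and it minimizes empirical error over $2^{T+1}$ classifiers. Suppose that the tally satisfies Theorem 2. By Hoeffding's inequality and a union bound, with probability $1-\delta$ the error is at most that of the best $f_\theta$ plus $2\epsilon$.

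Several separators can also share one count. If $F_1,\dots,F_k$ have size at most $T$, then $\sum_j(T+1)^{j-1}F_j$ is a tally of size below $(T+1)^k$ that determines all of them. So any function of $k$ linear separators, including a multiclass rule, is simulated with error at most $k\epsilon$.

## 4 Lower Bounds

All our lower bounds use one separator, the alternating decision list [Bei94]. Its $n=2\ell$ binary attributes are ordered $y_1,z_1,\dots,y_\ell,z_\ell$, and
$$f(y,z)=+1\iff\sum_j4^{\ell-j}(2y_j-z_j)\ge1.$$
Thus $f=+1$ exactly when the first attribute equal to 1 is one of the $y_j$.

For $y\in\{0,1\}^\ell$, define the *probe* $x^{(j)}$ from $(y,0)$ by setting $y_1,\dots,y_{j-1}$ to 0 and $z_j$ to 1. It has two properties:

- $f(x^{(j)})=+1$ if and only if $y_j=1$;
- for any tally $F$, the value $F(x^{(j)})$ is determined by $F(y,0)$ and $y_1,\dots,y_{j-1}$, because $F$ is affine.

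An accurate symmetric function therefore lets us read $y$ from $F(y,0)$, one bit at a time. This is the augmented indexing argument of communication and streaming complexity [MNSW98, KNP+17].

**Symmetric Functions vs. Votes.** The first part of the next theorem matches the exponent of Theorem 2. The second shows what is lost by requiring a monotone bucket vector. Related weight bounds on sparse inputs appear in [LS14].

**Theorem 3.** *There are constants $c,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $0<p\le1/2$. Put $\beta=\max\{p,\epsilon^{1/5}\}$ and $\ell=\lfloor\ln(1/\epsilon)/(20\beta)\rfloor$, and let the attributes be independent Bernoulli$(\beta)$ variables.*

1. *Every symmetric function with error at most $\epsilon$ on $f$ has size $T\ge(1/\epsilon)^{c\ln(1/\max\{p,\epsilon\})}$.*
2. *Every unweighted vote with error at most $\epsilon$ on $f$ has size $T\ge(1/\epsilon)^{c/\beta}$.*

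Here $n=O(\ln(1/\epsilon)/\beta)$, so factors polynomial in $n$ are negligible against both bounds.

*Proof.* For small $\epsilon_0$, we have $\beta\le1/2$ and $\beta\ell\ge\ln(1/\epsilon)/40$. Also
$$(1-\beta)^{2\ell}\ge e^{-4\beta\ell}\ge\epsilon^{1/5}. \tag{13}$$

*Part 1.* Draw $y$ with independent Bernoulli$(\beta)$ bits. The law of each probe has density at most $\beta^{-1}(1-\beta)^{-2\ell}\le\epsilon^{-2/5}$ with respect to $\mu$. So the symmetric function is correct on all $\ell$ probes with probability at least $1-\ell\epsilon^{3/5}\ge1/2$. On this set of strings, bit-by-bit decoding shows that $y\mapsto F(y,0)$ is injective.

By Chernoff's bound, $y$ has fewer than $\beta\ell/2$ ones with probability at most $e^{-\beta\ell/8}\le1/4$. Every other string has probability at most $\beta^{\beta\ell/2}$. Hence
$$T+1\ \ge\ \tfrac14\,\beta^{-\beta\ell/2}\ \ge\ \tfrac14\,(1/\epsilon)^{\ln(1/\beta)/80}.$$
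The claim follows because $\beta\le\max\{p,\epsilon\}^{1/5}$.

*Part 2.* By (13), every input with at most three ones has probability at least $\epsilon^{4/5}>\epsilon$. The vote must classify all of them correctly. Write it as
$$\sum_ja_jy_j-\sum_jb_jz_j\ge\theta,$$
with integer coefficients, an integer threshold, and $|a_j|\le T$. Put $c_j=a_j-\theta+1$. Listing each input by its ones, we get:

- from $\emptyset$: $\theta\ge1$;
- from $\{y_j\}$: $c_j\ge1$;
- from $\{z_j,y_{j+1}\}$: $b_j\ge c_{j+1}$;
- from $\{y_j,z_j,z_{j+1}\}$: $c_j>b_j+b_{j+1}$.

Thus $c_j>c_{j+1}+c_{j+2}$ for $j\le\ell-2$. It follows that $T\ge a_1\ge c_1\ge(3/2)^{\ell-2}$. □

**Dependent Attributes.** Some restriction on the distribution is necessary, even at constant accuracy.

**Theorem 4.** *Let $x=x^{(j)}$, where $y$ is uniform in $\{0,1\}^\ell$ and $j$ is independently uniform in $\{1,\dots,\ell\}$. Every symmetric function with error at most $1/4$ on $f$ has $T+1\ge2^{0.09n}$.*

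*Proof.* Let $e_j$ be the error on probe $j$, and let $h$ be the binary entropy. Measure entropies in bits. The chain rule, Fano's inequality and concavity give
$$H(y\mid F(y,0))\le\sum_jh(e_j)\le\ell\,h(1/4).$$
Therefore $\log_2(T+1)\ge\ell\,(1-h(1/4))\ge0.18\,\ell$. □

Theorem 2 still applies under limited dependence. If $\mathrm{KL}(\nu\|\mu)\le\kappa$ for a product distribution $\mu$, then every event $E$ satisfies $\nu(E)\le(\kappa+\ln2)/\ln(1/\mu(E))$. Running SFtally with accuracy $\exp(-(\kappa+\ln2)/\epsilon)$ therefore gives error at most $\epsilon$ under $\nu$, with size
$$N\exp\big(O(\ln(1/p)\,(\kappa+1)/\epsilon)\big).$$
Every distribution on $\{0,1\}^n$ has $\kappa\le n\ln2$ relative to the uniform one. So Theorem 4 shows that the exponential dependence on $\kappa$ cannot be removed.

We have not settled the case of overlapping rules with two or more literals, which [NL02] also use. Such rules are dependent even when the attributes are independent. Whether quasi-polynomial size suffices for them under every product distribution, without lengthening the rules, remains open.
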